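# Kullback–Leibler prediction is equivalent to integrated quadratic estimation in normal models with known variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a multivariate normal outcome under Kullback–Leibler loss when the variances are known. For Bayes rules, the predictive risk is known to be an integral of quadratic risks over a range of noise levels. We extend this relation to all procedures of finite risk by explicit maps in both directions. When randomization is allowed, the two problems have exactly the same finite risk functions. Alternating the maps strictly improves every finite-risk predictive density that is not of pseudo-marginal form. In dimension at least three, the James–Stein estimator yields a closed-form minimax predictive density whose oracle remainder is optimal as the dimension grows. Over any convex parameter space, the minimax predictive risk is within a factor of ten of the integrated minimax quadratic risk. For compact convex spaces with metric entropy asymptotic to $\kappa\log^\gamma(1/\varepsilon)$, we find the exact asymptotic constants of both minimax risks.

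*AMS subject classifications:* primary 62C05; secondary 62C12, 62C20

*Keywords:* Predictive density; Kullback–Leibler loss; Pseudo-marginal; Minimaxity; Oracle inequality; Metric entropy

## 1. Introduction

A point estimator summarizes what the data say about a parameter, while a predictive density describes what may be observed next. Far more is known about the first. Shrinkage, thresholding and constrained least squares all come with precise risk bounds, but their predictive counterparts have had to be found one at a time. It is natural to ask whether one construction can carry all such bounds over to prediction.

Let $X\sim N_p(\theta,v_xI)$ be observed and let $Y\sim N_p(\theta,v_yI)$ be an independent future outcome, with $v_x$ and $v_y$ known. A predictive density $\hat p(y\mid x)$ has Kullback–Leibler (KL) risk

$$R_{KL}(\theta,\hat p)=E_\theta\log\frac{p(Y\mid\theta)}{\hat p(Y\mid X)}.$$

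We write $\phi_v$ for the $N_p(0,vI)$ density and put

$$r=\frac{v_y}{v_x},\qquad W=\frac{v_yX+v_xY}{v_x+v_y},\qquad v_w=\frac{v_xv_y}{v_x+v_y},\qquad T=v_x-v_w.$$

The usual benchmark is $\hat p_U(y\mid x)=\phi_{v_x+v_y}(y-x)$ [1]. It is minimax with constant risk $\frac p2\log(1+1/r)$ [14], and it is inadmissible for $p\ge3$ [12].

A *family of estimators* is a jointly measurable collection $\delta=(\delta_v)_{v_w<v<v_x}$, where $\delta_v$ estimates $\theta$ from $Z_v\sim N_p(\theta,vI)$. Its *integrated quadratic risk* is

$$\bar R(\theta,\delta)=\frac12\int_{v_w}^{v_x}\frac{R_v(\theta,\delta)}{v^2}\,dv,\qquad R_v(\theta,\delta)=E_\theta\|\delta_v(Z_v)-\theta\|^2. \tag{1}$$

George et al. [8] and Brown et al. [3] showed that the Bayes predictive density $\hat p_\pi$ and the posterior means $\delta_\pi$ of one prior $\pi$ satisfy

$$R_{KL}(\theta,\hat p_\pi)=\bar R(\theta,\delta_\pi). \tag{2}$$

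This identity explains many parallels between the two problems [9]. It does not cover the James–Stein estimator, thresholding, or any other rule that is not Bayes.

The two obvious ways to use such a rule each give something up. The plug-in density $N_p(\delta(x),v_yI)$ loses minimaxity. The density $N_p(\delta(x),(v_x+v_y)I)$ keeps it, but has risk of order $p$ however good $\delta$ is; see [7] for densities of these types. Xu and Zhou [25] combined the James–Stein mean with a data-dependent variance. They proved minimaxity when $p$ exceeds a threshold depending on $r$, and an oracle inequality with a remainder of order $r^{-3}$ for small $r$. They also tried putting the James–Stein pseudo-marginal into the Bayes formula, but set the result aside because its total mass depends on $x$ [25, Remark 1]. Further normal predictive densities are studied in [15,18]. For sparse means, Mukherjee and Johnstone [16] attained the minimax risk with specially designed priors.

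We show that (2) reflects an equivalence of the two decision problems. Our main results are as follows.

- Every family $\delta$ of finite risk has an explicit sub-probability density whose KL risk is exactly $\bar R(\theta,\delta)$. Normalizing it can only lower the risk.
- Every predictive density of finite risk has an explicit family of estimators with no larger integrated risk. With randomization, the two sets of finite risk functions coincide.
- Over a convex parameter space, the minimax KL risk is within a universal factor of the integrated minimax quadratic risk, although least favorable priors change with the noise level.

The stochastic calculus behind the first two results is known. Our bound on the total mass is a conditional form of the variational likelihood bound for diffusion models [11,22]. The converse uses Föllmer's drift [6], and relative entropy is expressed through mismatched estimation in [23]. The further ingredient is that the two conditional expectations we take are free of $\theta$, by sufficiency. They therefore define statistical procedures, and the identities hold at all parameter values at once. The mere existence of a procedure with no larger risk in the other problem could be deduced from (2) by a minimax argument. That route gives neither the procedures nor equality of the risk functions.

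Section 2 constructs the predictive density of an estimator. Section 3 proves the converse and the equivalence. Section 4 treats minimaxity and oracle inequalities, Section 5 treats convex parameter spaces, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. The predictive density of an estimator

In Sections 2 and 3, $\Theta\subset\mathbb R^p$ is any nonempty set, and "finite risk" means finite at every $\theta\in\Theta$. The constructions do not depend on $\Theta$.

We first name the densities that will turn out to be the cases of equality. Let $m>0$ be measurable, put $m_v=m*\phi_{v-v_w}$, and suppose that $m_{v_x}$ is finite. Define

$$\hat p^m(y\mid x)=\frac{m(w)}{m_{v_x}(x)}\,\hat p_U(y\mid x),\qquad \delta_v^m(z)=z+v\nabla\log m_v(z). \tag{3}$$

Under $\hat p_U$ we have $W\sim N_p(x,TI)$, so $\hat p^m$ is a probability density. We say that it has *pseudo-marginal form* and write $\hat p^m\in\mathcal M$. Bayes rules correspond to $m=\pi*\phi_{v_w}$.

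Next we realize all noise levels together. Under $P_\theta$, let $v\mapsto Z_v-\theta$ be a standard Brownian motion, and put $X=Z_{v_x}$ and $W=Z_{v_w}$. This gives $(X,W)$, and hence $(X,Y)$, the correct law. Given $X=x$ and $W=w$, the path between them is a Brownian bridge whose law is free of $\theta$. We write $E_{x,w}$ for the corresponding expectation. In particular,

$$Z_v\mid x,w\ \sim\ N_p\left(w+\frac{v-v_w}{T}(x-w),\ \frac{(v-v_w)(v_x-v)}{T}I\right).$$

For a family $\delta$, put $g_v(z)=(\delta_v(z)-z)/v$ and

$$G_\delta(x,w)=\int_{v_w}^{v_x}E_{x,w}\left[g_v(Z_v)\cdot\frac{w-Z_v}{v-v_w}-\frac12\|g_v(Z_v)\|^2\right]dv, \tag{4}$$

where the integral may be improper at $v_w$. Our predictive density is $\hat p_\delta$, defined by

$$\tilde p_\delta(y\mid x)=e^{G_\delta(x,w)}\hat p_U(y\mid x),\qquad c_\delta(x)=\int\tilde p_\delta(y\mid x)\,dy,\qquad \hat p_\delta=\frac{\tilde p_\delta}{c_\delta}. \tag{5}$$

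To analyze it, we run the path from $X$ to $W$. Let $B_t=Z_{v_x-t}$ for $0\le t\le T$, with its augmented natural filtration $(\mathcal F_t)$. Let $U_\theta$ be the law under which $B_0\sim N_p(\theta,v_xI)$ and $B-B_0$ is an independent Brownian motion. Its conditional law given $X$ is free of $\theta$, and we write $E_U$ for conditional expectations under it.

A *drift* is a progressively measurable process $a$ with $\int_0^T\|a_t\|^2dt<\infty$ almost surely. Put

$$\Lambda_t(a)=\int_0^ta_s\cdot dB_s-\frac12\int_0^t\|a_s\|^2ds,\qquad a_t^\theta=\frac{\theta-B_t}{v_x-t}.$$

**Lemma 1.** *The laws $P_\theta,U_\theta$, $\theta\in\mathbb R^p$, are mutually absolutely continuous, so $\Lambda(a)$ has a version that does not depend on $\theta$. Moreover,*

$$\frac{dP_\theta}{dU_\theta}=\frac{p(Y\mid\theta)}{\hat p_U(Y\mid X)}=e^{\Lambda_T(a^\theta)}. \tag{6}$$

*Every drift satisfies $E_U[e^{\Lambda_T(a)}\mid X]\le1$. If the right side of (7) is finite, then $\sup_t|\Lambda_t(a)|$ is $P_\theta$-integrable and*

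$$E_\theta[\Lambda_T(a^\theta)-\Lambda_T(a)]=\frac12E_\theta\int_0^T\|a_t-a_t^\theta\|^2dt. \tag{7}$$

**Proof.** See Appendix. □

Every predictive density of finite risk also has a drift. For such a $\hat p$, define

$$\ell(x,w)=\frac{\hat p(y\mid x)}{\hat p_U(y\mid x)},\qquad \ell_v(x,z)=\int\ell(x,w)\,\phi_{v-v_w}(w-z)\,dw. \tag{8}$$

**Lemma 2.** *Let $\hat p$ have finite risk, and put $a_t=\nabla_z\log\ell_{v_x-t}(X,B_t)$. Then $a$ is a drift, $e^{\Lambda_t(a)}=E_U[\ell(X,W)\mid\mathcal F_t]$, and*

$$R_{KL}(\theta,\hat p)=\frac12E_\theta\int_0^T\|a_t-a_t^\theta\|^2dt,\qquad\theta\in\Theta. \tag{9}$$

*This drift agrees almost everywhere with a function of $(t,B_t)$ if and only if $\hat p\in\mathcal M$.*

**Proof.** See Appendix. □

We can now extend (2). No smoothness of the estimators is required.

**Theorem 1.** *Let $\delta$ have finite integrated risk. Then (4) converges for almost every $(x,w)$, and $0<c_\delta\le1$ almost everywhere. For every $\theta\in\Theta$,*

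$$R_{KL}(\theta,\tilde p_\delta)=\bar R(\theta,\delta), \tag{10}$$

$$R_{KL}(\theta,\hat p_\delta)=\bar R(\theta,\delta)+E_\theta\log c_\delta(X)\le\bar R(\theta,\delta). \tag{11}$$

*If $\delta=\delta^m$ almost everywhere for some $m$ as in (3), then $\tilde p_\delta=\hat p_\delta=\hat p^m$. Otherwise the inequality in (11) is strict at every $\theta\in\Theta$.*

**Proof.** Put $a_t=g_v(B_t)$ with $v=v_x-t$. Then $a_t-a_t^\theta=(\delta_v(Z_v)-\theta)/v$, so the right side of (7) equals $\bar R(\theta,\delta)$. In particular $E_\theta\int_0^T\|a_t\|^2dt<\infty$.

Given its endpoints, $B$ is a Brownian motion with drift $(w-B_t)/(T-t)$. Hence, for $t<T$ and almost every $(x,w)$,

$$E_{x,w}\Lambda_t(a)=\int_0^tE_{x,w}\left[a_s\cdot\frac{w-B_s}{T-s}-\frac12\|a_s\|^2\right]ds.$$

Let $t\uparrow T$. Lemma 1 and dominated convergence show that (4) converges and that

$$G_\delta(x,w)=E_{x,w}\Lambda_T(a). \tag{12}$$

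The bridge law is the same under $P_\theta$ and $U_\theta$. Under $P_\theta$, equations (6), (7) and (12) give (10). Under $U_\theta$, Jensen's inequality gives

$$c_\delta(X)=E_U[e^{G_\delta(X,W)}\mid X]\le E_U[e^{\Lambda_T(a)}\mid X]\le1, \tag{13}$$

and (11) follows.

If $\delta=\delta^m$, then $a$ is the drift that Lemma 2 assigns to $\hat p^m$. Thus $e^{\Lambda_T(a)}=\hat p^m/\hat p_U$, and $\tilde p_\delta=\hat p^m$ by (12).

Conversely, suppose equality holds in (11) at one $\theta$. Then $c_\delta=1$ almost everywhere, so both inequalities in (13) are equalities. The first gives $e^{\Lambda_T(a)}=\hat p_\delta/\hat p_U$. The second shows that the supermartingale $e^{\Lambda_t(a)}$ is a martingale. Therefore $\Lambda(a)=\Lambda(a')$, where $a'$ is the drift that Lemma 2 assigns to $\hat p_\delta$. The quadratic variation of the difference vanishes, so $a'=a$. This is a function of $(t,B_t)$, and Lemma 2 yields $\hat p_\delta=\hat p^m$ and $\delta=\delta^m$ for some $m$. □

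**Remark 1.** Suppose that $\delta_v(z)=z+v\nabla\log m(z;v)$ for a positive pseudo-marginal $m(z;v)$ that need not solve the heat equation. Assume that $\log m$ is $C^1$ and that its gradient in $z$ is locally Lipschitz, uniformly in $v$. Itô's formula holds for such functions by mollification, since $B_t$ has a density. It turns (12) into

$$\tilde p_\delta(y\mid x)=\frac{m(w;v_w)}{m(x;v_x)}\,\hat p_U(y\mid x)\,\exp\left\{E_{x,w}\int_{v_w}^{v_x}D(Z_v;v)\,dv\right\},\qquad D=\frac{\partial_vm-\frac12\Delta m}{m}. \tag{14}$$

The expression before the exponential is the one tried in [25, Remark 1]. The exponential is the correction that restores the risk identity.

## 3. Equivalence of the two problems

### 3.1. The estimators of a predictive density

Given $\hat p$, use (8) to define

$$u_v(x,z)=z+v\nabla_z\log\ell_v(x,z),\qquad \delta_v^{\hat p}(z)=E\,u_v\big(z+\sqrt{v_x-v}\,\xi,\ z\big), \tag{15}$$

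where $\xi\sim N_p(0,I)$.

**Theorem 2.** *Let $\hat p$ have finite risk. Then $\delta^{\hat p}$ is defined almost everywhere, and for every $\theta\in\Theta$,*

$$R_{KL}(\theta,\hat p)=\bar R(\theta,\delta^{\hat p})+\frac12\int_{v_w}^{v_x}\frac{E_\theta\|u_v(X,Z_v)-\delta_v^{\hat p}(Z_v)\|^2}{v^2}\,dv. \tag{16}$$

*The last term vanishes if $\hat p\in\mathcal M$. Otherwise it is positive at every $\theta\in\Theta$.*

**Proof.** Equation (9) says that

$$R_{KL}(\theta,\hat p)=\frac12\int_{v_w}^{v_x}v^{-2}E_\theta\|u_v(X,Z_v)-\theta\|^2dv. \tag{17}$$

Under every $P_\theta$, the increment $X-Z_v$ is independent of $Z_v$ and has law $N_p(0,(v_x-v)I)$. Hence $\delta_v^{\hat p}(Z_v)=E_\theta[u_v(X,Z_v)\mid Z_v]$ for almost every $v$, and (16) is the Pythagorean identity. The last term vanishes exactly when $u_v(X,Z_v)$ is almost everywhere a function of $(v,Z_v)$. By Lemma 2, this means $\hat p\in\mathcal M$. □

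A *randomized* procedure also depends on an auxiliary variable that has a known law and is independent of the data. Its risk is averaged over that variable.

**Theorem 3.** *A function $\Theta\to[0,\infty)$ is the KL risk of a randomized predictive density if and only if it is the integrated quadratic risk of a randomized family of estimators. Moreover, for every benchmark $b:\Theta\to\mathbb R$,*

$$\inf_{\hat p}\sup_{\theta\in\Theta}\{R_{KL}(\theta,\hat p)-b(\theta)\}=\inf_\delta\sup_{\theta\in\Theta}\{\bar R(\theta,\delta)-b(\theta)\},$$

*where the infima are over nonrandomized procedures.*

**Proof.** The last assertion follows from (11) and (16). For the first, we may condition on the auxiliary variable and start from a nonrandomized procedure.

Given $\hat p$, the randomized estimators $u_v(z+\sqrt{v_x-v}\,\xi,z)$ have integrated risk $R_{KL}(\theta,\hat p)$ by (17).

Given $\delta$, let $s(x,y)=\pm1$ according as $y_1$ lies above or below its median under $\hat p_\delta(\cdot\mid x)$. Since $c_\delta\le1$, there is an $\alpha(x)\ge0$ with $\cosh\alpha(x)=1/c_\delta(x)$. Both of the functions

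$$\hat p_\pm(y\mid x)=\tilde p_\delta(y\mid x)\,e^{\pm\alpha(x)s(x,y)}$$

integrate to one. Choose between them by a fair coin. Their logarithms average to $\log\tilde p_\delta$, so the risk is $\bar R(\theta,\delta)$ by (10). □

### 3.2. Improving a predictive density

Composing the two maps improves a predictive density without any choice of prior. Starting from $\hat p_0$, put

$$\delta^{(n)}=\delta^{\hat p_n},\qquad \hat p_{n+1}=\hat p_{\delta^{(n)}}.$$

This resembles iterative Markovian fitting [21], in which projections are taken under the current fitted law. Our conditional expectations are taken under the sampling law, which is why the risk decreases at every $\theta$.

**Theorem 4.** *Let $\hat p_0$ have finite risk. If $\hat p_n\in\mathcal M$, then $\hat p_{n+1}=\hat p_n$. Otherwise $R_{KL}(\theta,\hat p_{n+1})<R_{KL}(\theta,\hat p_n)$ for every $\theta\in\Theta$. A subsequence of $(\delta^{(n)})$ converges almost everywhere to a family $\delta^*$ such that $\hat p_{\delta^*}\in\mathcal M$ and*

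$$R_{KL}(\theta,\hat p_{\delta^*})\le\inf_nR_{KL}(\theta,\hat p_n),\qquad\theta\in\Theta. \tag{18}$$

**Proof.** The first two assertions follow from Theorems 1 and 2.

Fix $\theta_0\in\Theta$. At $\theta_0$, the last terms in (16) are summable over $n$. Hence $u_v^{(n)}(x,z)-\delta_v^{(n)}(z)\to0$ for almost every $(x,z,v)$. By Fatou's lemma, the KL losses of $\hat p_n(\cdot\mid x)$ at $\theta_0$ have a finite lower limit for almost every $x$. We can therefore fix $x_0$ such that the convergence holds for almost every $(z,v)$, together with a subsequence along which the losses at $x_0$ are bounded.

Let $q_n$ be the law of $W$ under $\hat p_n(\cdot\mid x_0)$. Along a further subsequence, $q_n$ converges vaguely to a measure $q$. Bounded KL loss keeps the $q_n$-measure of the closed unit ball away from zero, so $q\ne0$. By (8),

$$\ell_v^{(n)}(x_0,z)=\int\frac{\phi_{v-v_w}(w-z)}{\phi_T(w-x_0)}\,q_n(dw).$$

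For $v_w<v<v_x$, the integrand and its gradient in $z$ are continuous in $w$ and vanish at infinity. Thus these functions and their gradients converge pointwise. The limit $h(z;v)$ is the same integral against $q$, and is a positive solution of the heat equation. Consequently $\delta^{(n)}_v(z)\to\delta_v^*(z)=z+v\nabla\log h(z;v)$ almost everywhere. Fatou's lemma, (16) and (11) give (18).

Let $a$ be the drift of $\delta^*$. For $0<t<t'<T$, Itô's formula gives

$$\Lambda_{t'}(a)-\Lambda_t(a)=\log h(B_{t'};v_x-t')-\log h(B_t;v_x-t).$$

Since $\Lambda(a)$ is continuous on $[0,T]$, the two terms on the right have finite limits as $t'\uparrow T$ and $t\downarrow0$. Apply Blumenthal's zero–one law to $Z_v-W$ under $P_{\theta_0}$ and to $B_t-X$ under $U_{\theta_0}$. It shows that these limits are functions of $W$ and of $X$, respectively. By (12), $\tilde p_{\delta^*}/\hat p_U$ is then a positive function of $w$ times a function of $x$. Hence $\hat p_{\delta^*}\in\mathcal M$. □

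For example, consider a normal predictive density with covariance $\sigma^2(x)I$. Here $\log\ell(x,w)$ is quadratic in $w$, and its leading coefficient determines $\sigma^2(x)$. Such a density can belong to $\mathcal M$ only if $\sigma^2(x)$ is almost everywhere constant. One step of the iteration therefore strictly improves every density of [25] with a positive shrinkage constant. The complete class theorem of [3] implies that these densities are inadmissible, but does not supply an improvement.

## 4. Minimaxity and an oracle inequality

Now take $\Theta=\mathbb R^p$. A single estimator $\delta_1$ for unit variance generates the family $\delta_v(z)=\sqrt v\,\delta_1(z/\sqrt v)$. Theorem 1 gives

$$R_{KL}(\theta,\hat p_\delta)\le\frac12\int_{v_w}^{v_x}R_1(\theta/\sqrt v,\delta_1)\,\frac{dv}{v}.$$

If $\delta_1$ is minimax, the right side is at most $\frac p2\log(1+1/r)$. So every minimax estimator yields a minimax predictive density for every variance ratio.

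Following [25], define the oracle risk $R^*(\theta)=\min_{\tau\ge0}R_{KL}(\theta,\hat p_\tau)$, where $\hat p_\tau$ is Bayes under the prior $N_p(0,\tau I)$.

**Theorem 5.** *Let $p\ge3$. The predictive density of the James–Stein estimator is*

$$\hat p_{JS}(y\mid x)=\frac{(\|x\|/\|w\|)^{p-2}}{P(\chi^2_{p-2}\le\|x\|^2/T)}\,\hat p_U(y\mid x). \tag{19}$$

*It dominates $\hat p_U$ for all $v_x,v_y>0$, and for every $\theta$,*

$$R_{KL}(\theta,\hat p_{JS})\le R^*(\theta)+\log(1+1/r). \tag{20}$$

*For fixed variances, this remainder is asymptotically optimal among all predictive densities:*

$$\lim_{p\to\infty}\inf_{\hat p}\sup_\theta\{R_{KL}(\theta,\hat p)-R^*(\theta)\}=\log(1+1/r). \tag{21}$$

Yano and Komaki [27] proved an inequality of the type (20) for the harmonic prior, by way of (2).

**Proof.** The estimator $\delta_v(z)=(1-(p-2)v/\|z\|^2)z$ has pseudo-marginal $\|z\|^{2-p}$. This function is harmonic away from the origin, which the path almost surely avoids. So (14) holds with $D=0$. Since $\|z\|^{2-p}$ is proportional to $\int_0^\infty\phi_u(z)\,du$,

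$$c_\delta(x)=\frac{\int_T^\infty\phi_u(x)\,du}{\int_0^\infty\phi_u(x)\,du}=P(\chi^2_{p-2}\le\|x\|^2/T).$$

This proves (19).

The James–Stein risk is $pv-(p-2)^2v^2E\|Z_v\|^{-2}<pv$, so (11) gives domination. The Poisson representation of the noncentral chi-square law and Jensen's inequality give $E\|Z_v\|^{-2}\ge\{(p-2)v+\|\theta\|^2\}^{-1}$. Hence

$$R_v(\theta,\delta)\le2v+\frac{pv\|\theta\|^2}{pv+\|\theta\|^2}.$$

The last term is the smallest risk of a constant multiple of $Z_v$. It is therefore at most the risk of the posterior mean $\tau Z_v/(\tau+v)$, for every $\tau$. Integrating and using (2) and (11) proves (20).

For the lower bound in (21), let $\tau$ be random with finite support, and let $\theta\mid\tau\sim N_p(0,\tau I)$. Write $I$ for mutual information. Since $R^*(\theta)\le R_{KL}(\theta,\hat p_\tau)$, every $\hat p$ has maximal regret at least

$$E\log\frac{\hat p_\tau(Y\mid X)}{\hat p(Y\mid X)}\ge I(\tau;Y\mid X)=I(\tau;W)-I(\tau;X).$$

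Take $\tau=S\sqrt{2/p}$, where $S\ge0$ has a fixed law with finite support. The statistic $(\|Z_v\|^2-pv)/\sqrt{2p}$ is sufficient for $S$. By the local limit theorem for $\chi_p^2$, its law given $S$ converges in total variation to $N(S,v^2)$. Because $S$ takes finitely many values, the mutual informations converge too. The lower bound thus tends to

$$\log(v_x/v_w)+\mathrm h(S+v_w\xi)-\mathrm h(S+v_x\xi),$$

where $\xi\sim N(0,1)$ and $\mathrm h$ is differential entropy. Let the law of $S$ approach the uniform law on $[0,A]$ through finite grids, and then let $A\to\infty$. Both entropies are $\log A+o(1)$, and (21) follows. □

**Examples.**

(i) *Positive-part estimators.* For $p\ge3$, the estimator $(1-kv/\|z\|^2)_+z$ is minimax when $0\le k\le2(p-2)$. Its predictive density is therefore minimax on this whole range, for every $r$. For $k=p-2$, the pseudo-marginal of [25, Remark 1] has $D(z;v)=v^{-1}\mathbf 1\{\|z\|^2<(p-2)v\}$. The factor missing there is

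$$\exp\int_{v_w}^{v_x}P_{x,w}\{\|Z_v\|^2<(p-2)v\}\,\frac{dv}{v}.$$

(ii) *Convex penalties and constraints.* Let $\delta_v(z)$ minimize $\|z-\theta\|^2/(2v)+f(\theta)$, where $f$ is closed, proper and convex. Let $-\log m(z;v)$ be the minimum value. Then $\partial_v\log m=\frac12\|\nabla\log m\|^2$, so $D=(p-\operatorname{div}\delta_v)/(2v)$. Equation (14) becomes

$$\tilde p_\delta(y\mid x)=\frac{\max_\theta p(x\mid\theta)p(y\mid\theta)e^{-f(\theta)}}{\max_\theta p(x\mid\theta)e^{-f(\theta)}}\exp\left\{-\frac12\int_{v_w}^{v_x}E_{x,w}\operatorname{div}\delta_v(Z_v)\,\frac{dv}{v}\right\}.$$

This is the profile predictive likelihood with an exact correction for degrees of freedom. In isotonic regression, $R_v(\theta,\delta)\le vk\log(ep/k)$ when $\theta$ is nondecreasing with $k$ constant pieces [2]. Hence $R_{KL}(\theta,\hat p_\delta)\le\frac k2\log(ep/k)\log(1+1/r)$, without knowledge of $k$.

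(iii) *Hard thresholding.* Let $\theta$ have at most $s\le p/2$ nonzero coordinates. Threshold each coordinate at $\lambda\sqrt v$, where $\lambda^2=2\log(p/s)$. A zero coordinate has risk at most $2\lambda vs/p$. Any coordinate has risk at most $v+\theta_i^2P\{\theta_i^2/v\le(\lambda+\xi)^2\}$, with $\xi\sim N(0,1)$. For every $A\ge0$,

$$\int_{v_w}^{v_x}\frac{\theta_i^2}{v^2}\mathbf 1\{\theta_i^2/v\le A\}\,dv\le A\Big(1-\frac{v_w}{v_x}\Big)=\frac A{1+r}.$$

Therefore

$$R_{KL}(\theta,\hat p_\delta)\le\frac{s(\lambda^2+1)}{2(1+r)}+\frac s2(1+2\lambda)\log(1+1/r).$$

For fixed $r$, as $s\to\infty$ and $s/p\to0$, this matches the minimax risk $s\log(p/s)/(1+r)$ found in [16]. Ordinary hard thresholding thus attains it through the general construction.

## 5. Minimax risks over convex parameter spaces

Let $\rho_{KL}(\Theta)$ be the minimax KL risk over $\Theta$. Let $\rho_v(\Theta)$ be the minimax quadratic risk at variance $v$, and put

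$$\bar\rho(\Theta)=\frac12\int_{v_w}^{v_x}\frac{\rho_v(\Theta)}{v^2}\,dv.$$

In Theorem 3 the supremum over $\theta$ stands outside the integral, whereas in $\bar\rho$ it stands inside. The difference can be large. For the sparse set of Example (iii), $\rho_v\sim2vs\log(p/s)$ [5]. Hence $\bar\rho/\rho_{KL}\to(1+r)\log(1+1/r)$, which is unbounded as $r\to0$. We now show that convexity prevents this.

In this section, $\Theta$ is either a nonempty convex subset of $\mathbb R^p$ or a nonempty compact convex subset of $\ell_2$. In the second case we use the infinite Gaussian sequence model, with densities taken relative to the law at $\theta=0$.

Write $d(v)=\rho_v(\Theta)/v$. The risk $\rho_v$ is nondecreasing in $v$, since noise can be added. For $0<\lambda\le1$, the set $\lambda\Theta$ is a translate of a subset of $\Theta$, and $\rho_v(\lambda\Theta)=v\,d(v/\lambda^2)$. Thus $d$ is nonincreasing.

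Let $\beta(\Theta)\le\rho_{KL}(\Theta)$ be the supremum of the Bayes KL risks over finitely supported priors on $\Theta$. The next lemma builds one prior that is unfavorable at many noise levels, in a manner similar to superposition coding [4].

**Lemma 3.** *Let $v_w=v_0<v_1<\dots<v_K\le v_x$, and let $\lambda_0,\dots,\lambda_{K-1}>0$ have sum at most one. Then*

$$\beta(\Theta)\ge\frac12\sum_{k=0}^{K-1}\Big(1-\frac{v_k}{v_{k+1}}\Big)\,d(v_k/\lambda_k^2).$$

**Proof.** See Appendix. □

**Theorem 6.** *For every such $\Theta$, all $v_x,v_y>0$ and all $0<\varepsilon<1/2$,*

$$\max\Big\{\frac1{10}\,\bar\rho(\Theta),\ (1-2\varepsilon)\,\bar\rho\Big(\frac{\varepsilon^2}{5}\Theta\Big)\Big\}\le\beta(\Theta)\le\rho_{KL}(\Theta)\le\bar\rho(\Theta). \tag{22}$$

The upper bound is a classical sequential argument; the lower bounds are the new part. For bounded convex sets in $\mathbb R^p$, Neykov [17] characterized $\rho_v$ up to universal constants through local entropy. Theorem 6 turns this into a characterization of the predictive risk, uniformly in the dimension and in both variances.

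**Proof.** For the upper bound, represent $Y$ as the average of $n$ independent $N(\theta,nv_yI)$ vectors. Predict each one by plugging in a nearly minimax estimator based on $X$ and the preceding vectors. The chain rule and the data processing inequality give

$$\rho_{KL}(\Theta)\le\frac1{2nv_y}\sum_{j=0}^{n-1}\rho_{1/t_j}(\Theta),\qquad t_j=\frac1{v_x}+\frac j{nv_y}.$$

These are Riemann sums of a bounded monotone function, and they converge to $\bar\rho(\Theta)$.

For the first lower bound, put $u_k=2048^kv_w$, and let $K$ be the number of $k\ge0$ with $u_k<v_x$. Apply Lemma 3 with

$$v_k=\min(8^kv_w,v_x),\qquad\lambda_k=\tfrac{15}{16}\,16^{-k}.$$

For $k<K$ we have $v_k/\lambda_k^2=(16/15)^2u_k$. Since $\rho_v$ is nondecreasing, $d(v_k/\lambda_k^2)\ge(15/16)^2d(u_k)$. Put $L_k=\log\min(2048,v_x/u_k)$. Using $v_k\le u_k$ and then concavity in $L_k$,

$$1-\frac{v_k}{v_{k+1}}\ge\min\Big(\frac78,\ 1-e^{-L_k}\Big)\ge\frac{7L_k}{8\log2048}.$$

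Because $d$ is nonincreasing, $\bar\rho(\Theta)\le\frac12\sum_{k<K}L_kd(u_k)$. The bound follows from $(15/16)^2\cdot7/(8\log2048)>1/10$.

For the second lower bound, put $L=\log(v_x/v_w)$, $K=\lceil L/\varepsilon\rceil$ and $h=L/K\le\varepsilon$. Take

$$v_k=v_we^{kh},\qquad\lambda_k=\lambda e^{-k\varepsilon h/2},\qquad\lambda=\varepsilon^2/5.$$

The weights have sum at most one. This is clear for $K=1$. For $K\ge2$ we have $h\ge\varepsilon/2$, so the sum is at most $\lambda/(1-e^{-\varepsilon^2/4})\le1$. The function $F(u)=d(v_we^u/\lambda^2)$ is nonincreasing, and Lemma 3 gives

$$\beta(\Theta)\ge\frac{1-e^{-h}}2\sum_{k<K}F(kh(1+\varepsilon))\ge\frac{1-e^{-h}}{h(1+\varepsilon)}\cdot\frac12\int_0^LF(u)\,du.$$

The last factor is $\bar\rho(\lambda\Theta)$. The factor before it is at least $(1-\varepsilon/2)/(1+\varepsilon)\ge1-2\varepsilon$. □

Exact asymptotic minimax constants are known for ellipsoids, in estimation [19] and in prediction [24]. For general classes, metric entropy is ordinarily used to determine rates [26]. The second lower bound in (22) shows that, for convex classes of logarithmic entropy, it determines the constants as well.

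**Corollary 1.** *Let $\Theta\subset\ell_2$ be compact and convex, and let $H(\eta)$ be the logarithm of its covering number at radius $\eta$. Suppose that $H(\eta)\sim\kappa\log^\gamma(1/\eta)$ as $\eta\to0$, with $\kappa>0$ and $\gamma\ge1$. Then*

$$\rho_v(\Theta)\sim\kappa\gamma\,v\log^{\gamma-1}(v^{-1/2})\qquad(v\to0).$$

*Also, as $v_x\to0$, uniformly in $v_y>0$,*

$$\rho_{KL}(\Theta)\sim\kappa\big\{\log^\gamma(v_w^{-1/2})-\log^\gamma(v_x^{-1/2})\big\}.$$

**Proof.** Put $J(v)=\frac12\int_v^\infty d(u)\,du/u$. Let $C(v)$ be the supremum of $I(\theta;Z_v)$ over finitely supported priors on $\Theta$. For such a prior, $I(\theta;Z_v)=\frac12\int_v^\infty u^{-2}\operatorname{mmse}(\theta,u)\,du$, where $\operatorname{mmse}$ is the Bayes quadratic risk [10]. Thus $C(v)\le J(v)$. The Bayes KL risk is $I(\theta;W)-I(\theta;X)\le I(\theta;W)$. Letting $v_x\to\infty$ in (22) with $v_w=v$ fixed gives

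$$(1-2\varepsilon)J(25v/\varepsilon^4)\le C(v)\le J(v). \tag{23}$$

We estimate $C(v)$ by the usual covering and packing arguments [26]. The uniform mixture over a $\sqrt v$-net gives $C(v)\le H(\sqrt v)+1/2$. Next fix $0<\alpha<1$ and put $\eta=v^{(1-\alpha)/2}$. There is an $\eta$-separated subset of $\Theta$ with $e^{H(\eta)}$ points. On it, maximum likelihood errs with probability at most $\exp\{H(\eta)-\eta^2/(8v)\}\to0$. Fano's inequality gives $C(v)\ge(1-o(1))H(\eta)$. Letting $\alpha\downarrow0$ shows that $C(v)\sim\kappa\log^\gamma(v^{-1/2})$.

By (23), $J(v)$ has the same asymptotics. The function $t\mapsto J(e^{-2t})$ has the nondecreasing derivative $d(e^{-2t})$. The monotone density theorem yields $d(e^{-2t})\sim\kappa\gamma t^{\gamma-1}$, which is the first assertion.

In particular, $d(v/\lambda^2)\sim d(v)$ for every fixed $\lambda>0$. So $\bar\rho(\lambda\Theta)\sim\bar\rho(\Theta)$ as $v_x\to0$, uniformly in $v_y$. Theorem 6 gives $\rho_{KL}(\Theta)\sim\bar\rho(\Theta)$, and integrating $d$ gives the second assertion. □

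## 6. Discussions

Since $1/v_w-1/v_x=1/v_y$, the risk (1) is $1/(2v_y)$ times the quadratic risk in an experiment whose precision is drawn uniformly from $[1/v_x,1/v_w]$ and then observed. By Theorem 3, KL prediction has the same finite risk functions as this one estimation problem. Any upper bound on quadratic risk that holds over this range of precisions is therefore a bound for prediction. Example (iii) shows why predictive constants can nevertheless look unfamiliar: a single parameter value need not be least favorable at all precisions.

The construction (5) is explicit, but $c_\delta$ is in general a $p$-dimensional integral. It is not needed for a conservative logarithmic score, because $\tilde p_\delta\le\hat p_\delta$ and $\tilde p_\delta$ already attains the integrated risk.

Several questions remain. Theorem 4 gives convergence only along a subsequence, and we do not claim that the limit is admissible. We do not know the best constant in place of $1/10$ in Theorem 6. Finally, our argument does not cover an unknown variance, since the bridge between $X$ and $W$ would then depend on the parameter.

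## Appendix

We prove Lemmas 1 and 2 of Section 2 and Lemma 3 of Section 5. The facts from stochastic calculus that we use can be found in [20].

**Proof of Lemma 1.** Under $P_\theta$, the pair $(X,W)$ has density $\phi_{v_w}(w-\theta)\phi_T(x-w)$. Under $U_\theta$, it has density $\phi_{v_x}(x-\theta)\phi_T(w-x)$. Under both laws, the path given its endpoints is the same Brownian bridge. This proves mutual absolute continuity and

$$\frac{dP_\theta}{dU_\theta}=\frac{\phi_{v_w}(W-\theta)}{\phi_{v_x}(X-\theta)}.$$

The two laws give $X$ the same distribution. Their conditional densities for $Y$ are $p(y\mid\theta)$ and $\hat p_U(y\mid x)$, which gives the first equality in (6). Itô's formula for $\log\phi_{v_x-t}(B_t-\theta)$ and the heat equation give the second.

Under $U_\theta$, the process $e^{\Lambda_t(a)}$ is a positive local martingale starting at one. It is therefore a supermartingale, and $E_U[e^{\Lambda_T(a)}\mid X]\le1$.

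By Girsanov's theorem, $N_t=B_t-B_0-\int_0^ta_s^\theta\,ds$ is a Brownian motion under $P_\theta$. Direct substitution gives

$$\Lambda_t(a^\theta)-\Lambda_t(a)=\int_0^t(a_s^\theta-a_s)\cdot dN_s+\frac12\int_0^t\|a_s-a_s^\theta\|^2ds. \tag{24}$$

If the right side of (7) is finite, the stochastic integral is a square-integrable martingale, and (7) follows. Also $E_\theta\int_0^T\|a_t^\theta\|^2dt=p\log(v_x/v_w)<\infty$. Doob's inequality then gives the integrability of $\sup_t|\Lambda_t(a)|$. □

**Proof of Lemma 2.** Finite risk implies that $\ell>0$ almost everywhere. Also $\int\ell(x,w)\phi_T(w-x)\,dw=1$. For $v_w<v<v_x$, the ratio $\phi_{v-v_w}(w-z)/\phi_T(w-x)$ and its derivatives in $(z,v)$ are bounded in $w$, locally uniformly in $(z,v)$. Hence $\ell_v(x,z)$ is positive and smooth in $(z,v)$, and it solves $\partial_v\ell_v=\frac12\Delta_z\ell_v$.

The martingale $M_t=E_U[\ell(X,W)\mid\mathcal F_t]$ starts at one and has a positive terminal value. By the martingale representation theorem it is continuous and positive on $[0,T]$, so $M=e^{\Lambda(a')}$ for some drift $a'$. For $0<t<T$ we have $M_t=\ell_{v_x-t}(X,B_t)$, and Itô's formula identifies $a'$ with $a$.

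Let $Q$ have density $M_T$ with respect to $U_\theta$. By (6),

$$KL(P_\theta\,\|\,Q)=R_{KL}(\theta,\hat p).$$

Let $\sigma_n$ be the first time at which $\int_0^t\|a_s-a_s^\theta\|^2ds$ reaches $n$, or $T$ if there is no such time. On $\mathcal F_{\sigma_n}$, the log likelihood ratio of $P_\theta$ to $Q$ is (24) stopped at $\sigma_n$. The data processing inequality gives

$$\frac12E_\theta\int_0^{\sigma_n}\|a_s-a_s^\theta\|^2ds\le R_{KL}(\theta,\hat p).$$

By monotone convergence, the right side of (7) is finite. Equation (7) now gives (9).

If $\hat p=\hat p^m$, then $a_t=\nabla\log m_{v_x-t}(B_t)$. Conversely, suppose that $a_t$ is a function of $(t,B_t)$. Since $(X,Z_v)$ has a positive density, there is a function $g$ with $\nabla_z\log\ell_v(x,z)=g_v(z)$ for almost every $(x,z,v)$. Fix $x_0$ for which this holds for almost every $(z,v)$ and $\ell(x_0,\cdot)>0$ almost everywhere. For almost every $x$, continuity gives

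$$\ell_v(x,z)=b(x,v)\,\ell_v(x_0,z)$$

for all $z$ and all $v_w<v<v_x$. Both $\ell_v(x,\cdot)$ and $\ell_v(x_0,\cdot)$ solve the heat equation, so $b$ does not depend on $v$. Uniqueness of Laplace transforms then gives $\ell(x,w)=b(x)m(w)$ almost everywhere, where $m=\ell(x_0,\cdot)$. Normalization forces $b=1/m_{v_x}$, so $\hat p\in\mathcal M$. □

**Proof of Lemma 3.** For a finitely supported random vector $\vartheta$, let $\operatorname{mmse}(\vartheta,v)$ be its Bayes quadratic risk at noise variance $v$. By the minimax theorem [13, Chapter 2], $\rho_v(\Theta)$ is the supremum of these risks over finitely supported laws on $\Theta$.

Fix $\eta>0$. Choose independent, finitely supported $\vartheta_0,\dots,\vartheta_{K-1}$ in $\Theta$ such that

$$\operatorname{mmse}(\vartheta_k,v_k/\lambda_k^2)\ge\rho_{v_k/\lambda_k^2}(\Theta)-\eta.$$

For a fixed $\theta_0\in\Theta$, put

$$\theta=\sum_k\lambda_k\vartheta_k+\Big(1-\sum_k\lambda_k\Big)\theta_0.$$

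This vector lies in $\Theta$ by convexity.

Reducing the noise, or revealing all $\vartheta_j$ with $j\ne k$, cannot increase the Bayes risk. Hence, for $v\ge v_k$,

$$\operatorname{mmse}(\theta,v)\ge\lambda_k^2\operatorname{mmse}(\vartheta_k,v_k/\lambda_k^2)\ge v_k\,d(v_k/\lambda_k^2)-\eta.$$

A finitely supported prior reduces the model to finitely many dimensions by sufficiency. So (2) applies, and the Bayes KL risk is $\frac12\int_{v_w}^{v_x}v^{-2}\operatorname{mmse}(\theta,v)\,dv$. Use the preceding bound on each interval $[v_k,v_{k+1}]$, sum over $k$, and let $\eta\downarrow0$. □
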